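# Markov Decision Processes with Hidden Continuous Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning when the MDP of each episode is a convex combination of $d$ unknown base MDPs. If the mixing weights are observed, polynomially many episodes suffice. If they are hidden but take a fixed finite number of values, polynomially many episodes still suffice. We show that this second result does not extend to any continuous population. For a fixed and known prior on the hidden weights, polynomial PAC learning is possible **if and only if the prior has finite support**. In particular, it is impossible for two base MDPs mixed by a uniformly random weight.

We then prove a stronger bound in a larger constant dimension. For every $\eta>0$, a number of base MDPs depending only on $\eta$ can force $\exp((\log N)^{2-\eta})$ episodes, where $N$ bounds the numbers of states and actions, the horizon and the inverse accuracy. Finally, we show that one Gaussian measurement of the weights per episode, at any fixed noise level, makes the sample complexity polynomial in all parameters, including $d$.

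## 1. Introduction

Suppose that a clinic treats a sequence of patients, each over a short course of decisions. Patients respond differently, and a simple model of this variation describes each of them as a blend of a few typical response patterns. Modi, Jiang, Singh and Tewari (2018) formalized it as a contextual Markov Decision Process (CMDP) whose context is a vector of mixing weights over $d$ base MDPs. They gave a polynomial PAC bound when the weights are observed, and named latent contexts, infinite families of MDPs and noisy context mappings as directions for extending the framework.

The latent case matters because a clinic cannot read a patient's weights off a chart. There has been good reason to expect it to be tractable for small $d$. Kwon, Mannor, Caramanis and Efroni (2024a) showed that if each patient is one of a fixed number of hidden types, then a near-optimal adaptive policy can be learned from polynomially many episodes, with no separation or reachability assumption. The exponential lower bound of Kwon et al. (2021) uses many affinely independent MDPs. Together these results suggest that the difficulty is governed by the *dimension* of the hidden variation. If so, a population described by one hidden number would be easy to learn.

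In this paper we show that low dimension is not enough.

- **A dichotomy (Section 3).** Polynomial learning fails for every prior with infinite support. This includes every Dirichlet prior and holds already for $d=2$. It also rules out regret that is polynomial in the problem size and of order $T^{1-\alpha}$ in the number of episodes.
- **A quasi-polynomial lower bound (Section 4).** With a constant number of base MDPs, the exponent of the sample complexity can be as large as $(\log(1/\epsilon))^{1-\eta}$.
- **A remedy (Section 5).** A noisy measurement of the context removes the obstruction for every prior.

The lower bounds hold with two actions, a known prior and known rewards. The optimal policy in each hard instance is a fixed action sequence, so the hardness does not come from competing with complicated adaptive policies.

## 2. Latent Contextual Markov Decision Process

### 2.1 Problem setup and notation

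Let $\Delta_{d-1}$ be the probability simplex in $\mathbb R^d$, and let $[k]=\{1,\dots,k\}$.

**Definition 2.1 (Latent linear CMDP).** An instance has $S$ states, $A$ actions, a horizon $H$, an initial state, a known reward function $r(s,a)\in[0,1]$, a known prior $\mu$ on $\Delta_{d-1}$, and unknown transition kernels $p_1,\dots,p_d$. In each episode a fresh context $c\sim\mu$ is drawn and is not revealed. The episode runs with the kernel
$$p^c(s'|s,a)=c^\top P(s,a,s'),\qquad P(s,a,s')=\big(p_1(s'|s,a),\dots,p_d(s'|s,a)\big)^\top .$$

A policy may be randomized and may depend on the history of the current episode. Its value is
$$V^\pi=\mathbb E\Big[\frac1H\sum_{h=0}^{H-1}r(s_h,a_h)\Big],$$
where the expectation includes the draw of $c$. It is *$\epsilon$-optimal* if $V^\pi\ge\sup_{\pi'}V^{\pi'}-\epsilon$. Thus the benchmark knows the base MDPs but does not see the context.

A learner plays policies $\pi_1,\pi_2,\dots$, one per episode, choosing each from the earlier episodes.

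**Definition 2.2 (Sample complexity).** $T_\mu(N,\epsilon)$ is the least $T$ for which some learner makes $\pi_T$ $\epsilon$-optimal with probability at least $2/3$ on every instance with prior $\mu$ and $S,A,H\le N$.

Our lower bounds show that *none* of the first $T$ policies is $\epsilon$-optimal. They therefore also apply to the number of non-$\epsilon$-optimal episodes, which is the criterion of Modi et al. (2018).

### 2.2 Locks

In our hard instances the agent walks along corridors and may drop out at every step. It sees the step at which this happens. We must therefore hide the solution from the whole distribution of the dropout time.

A *gate* is a function $c\mapsto c^\top v$ with $v\in[0,1]^d$. Equivalently, it is an affine function from $\Delta_{d-1}$ to $[0,1]$.

**Definition 2.3 (Lock).** Let $k\ge2$. For each *stage* $j\in[k]$, take two nonempty gate sequences of equal length, called *plain* and *marked*. A *route* $z\in\{0,1\}^k$ concatenates one sequence from each stage, using the marked one when $z_j=1$. Let $L$ be the common length of the routes, and let $F_z(h)$ be the expectation under $\mu$ of the product of the first $h$ gates of route $z$. The sequences form a *lock of order $k$, length $L$ and gap $\Gamma>0$* if
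$$F_z(h)=F_{\mathbf 0}(h)\ \text{ for all }(z,h)\ne(\mathbf 1,L),\qquad F_{\mathbf 1}(L)=F_{\mathbf 0}(L)+\Gamma .$$

**Lemma 2.4.** Suppose that $\mu$ has a lock of order $k$, length $L$ and gap $\Gamma$. Let $\epsilon\le\Gamma/4$, $N\ge4L$ and $T\le\frac16(N/4L)^k$. For every learner there is an instance with $A=2$ and $S,H\le N$ on which, with probability at least $1/2$, none of $\pi_1,\dots,\pi_T$ is $\epsilon$-optimal. In particular, $T_\mu(N,\epsilon)>\frac16(N/4L)^k$.

*Proof.* Let $B\ge2$ be the power of two in $(N/4L,\,N/2L]$. At stage $j$ the agent descends a deterministic binary tree to select one of $B$ corridors. A corridor has one state for each gate of the stage. At the state for gate $v$, under either action, base MDP $i$ advances with probability $v_i$ and otherwise moves to an absorbing state $-$. All corridors of a stage lead to the root of the next stage. Those of stage $k$ lead to an absorbing state $+$. The reward is $1$ at $+$ and $0$ elsewhere.

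Put $H=2(L+k\log_2B)$, so that the value of a policy is half its probability of reaching $+$. Since $2\le k\le L$, both $H$ and $S=k(B-1)+BL+2$ are at most $2BL\le N$.

Choose a key $w^*\in[B]^k$ uniformly at random. Corridor $w_j^*$ of stage $j$ is marked, and all other corridors are plain. Until the agent is absorbed, its history is determined by its own actions. We may therefore sample those actions before the episode starts, and they determine a key $w$. If the policy produces $w=w^*$ with probability $p$, its value is $(F_{\mathbf 0}(L)+p\Gamma)/2$. So an $\epsilon$-optimal policy has $p\ge1/2$.

If $w\neq w^*$, the dropout time has the same law as in the *null* instance, in which all corridors are plain. We can thus couple the two interactions so that they agree until an episode has key $w^*$. The null interaction is independent of $w^*$. In its first $T$ episodes it samples at most $T$ keys, and each of its policies gives probability at least $1/2$ to at most two keys. Hence the probability that one of the first $T$ policies of the true interaction is $\epsilon$-optimal is at most $3T/B^k\le1/2$. Some fixed $w^*$ satisfies the same bound. ∎

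## 3. Polynomial Learning Requires Finite Support

**Theorem 3.1 (Dichotomy).** Fix $d\ge2$ and a prior $\mu$ on $\Delta_{d-1}$. Then $T_\mu(N,\epsilon)$ is bounded by a polynomial in $N$ and $1/\epsilon$ if and only if $\mu$ has finite support. More precisely:

1. If the support is infinite, then for every $k$ there is $\epsilon_k>0$ such that $T_\mu(N,\epsilon_k)=\Omega(N^k)$ as $N\to\infty$.
2. If some coordinate of $c$ has a density bounded away from zero on an interval, then
$$T_\mu(N,1/N)\ge N^{(1-o(1))\log_2\log N}.$$

The idea is that the probability of surviving a corridor is a polynomial in the context. We make the marked and plain polynomials differ by an orthogonal polynomial whose degree exceeds that of everything still to come. The rest of the episode then cannot detect the difference. At the first stage we let the two degrees tie, so that exactly one route detects it.

*Proof.* If $\mu$ has $M$ atoms, the instance is a latent MDP with $M$ contexts. The main theorem of Kwon et al. (2024a) states that for fixed $M$ and $H>2M$, an $\epsilon$-optimal history-dependent policy of a tabular latent MDP can be learned with high probability from a number of episodes polynomial in $S,A,H,1/\epsilon$. For $H\le2M$ there are only polynomially many trajectories, and their probabilities can be estimated directly. This proves the "if" direction.

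Now let the support be infinite. Then some coordinate $x=c_i\in[0,1]$ has a law with infinite support. We construct a lock of any order $k\ge2$.

*The polynomials.* Put $n_j=2^{k-j}$ for $2\le j\le k$, and $n_1=2^{k-1}-1$. Then
$$n_1=\sum_{i>1}n_i,\qquad n_j=1+\sum_{i>j}n_i\quad(j\ge2).\tag{1}$$
Let
$$W_j(x)=\prod_{i=2}^{n_j}(x+i),\qquad W_{<j}=W_1\cdots W_{j-1}.$$
Let $q_j$ be the monic orthogonal polynomial of degree $n_j$ for the inner product $\langle f,g\rangle=\mathbb E[W_{<j}fg]$. It exists because $W_{<j}>0$ on $[0,1]$ and the law of $x$ has infinite support. Its roots lie in $[0,1]$ (Szegő, 1975). Define
$$R_j=W_j+\gamma_jq_j,\qquad \gamma_j=\tfrac15(n_j+2)^{-n_j}.$$
Thus $W_j$ has degree $n_j-1$, while $R_j$ has degree $n_j$ and leading coefficient $\gamma_j$.

We claim that $R_j$ has $n_j$ real roots, all below $-3/2$. At $x=-i-\frac12$, for $i\in[n_j]$, the polynomial $W_j$ has sign $(-1)^{i-1}$ and absolute value at least $1/4$. At the same point $|\gamma_jq_j|\le1/5$. So $R_j$ has sign $(-1)^{i-1}$ there, and it has sign $(-1)^{n_j}$ near $-\infty$. These $n_j$ sign changes prove the claim.

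*The gates.* Stage $j$ has length $n_j$, so $L=2^k-2$. Its marked sequence lists the monic linear factors of $R_j$. Its plain sequence lists those of $W_j$, followed by the constant $1$.

Divide each listed factor by twice its mean, where the mean is taken under $\mu$ reweighted by $W_{<j}$ and by the preceding factors of the same sequence. A factor $x+\xi$ with $\xi\ge1$ then takes values between $0$ and $(1+\xi)/2\xi\le1$ on the whole simplex, so it is a gate. The constant factor becomes $1/2$. By this normalization,
$$F_z(h)=2^{-h}\quad\text{if } z_1=\dots=z_{j-1}=0\text{ and }h\le n_1+\dots+n_j.\tag{2}$$
Since $q_j$ is orthogonal to constants, $\mathbb E[W_{<j}R_j]=\mathbb E[W_{<j}W_j]$. The products of the marked and of the plain gates are therefore $\kappa_jR_j$ and $\kappa_jW_j$, with the *same* constant $\kappa_j>0$.

*The lock property.* We show that $F_z(h)=2^{-h}$ for $(z,h)\ne(\mathbf 1,L)$, by induction on the number of marked stages. The case $z=\mathbf 0$ is covered by (2). Otherwise let $j$ be the first marked stage. By (2) we may assume that $h$ lies beyond stage $j$. Let $z'$ be $z$ with $z_j$ changed to $0$, and let $G$ be the product of the gates after stage $j$ and up to position $h$. Then
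$$F_z(h)-F_{z'}(h)=\kappa_1\cdots\kappa_j\,\gamma_j\,\mathbb E[W_{<j}\,q_j\,G].\tag{3}$$
If $j\ge2$, then $\deg G<n_j$ by (1). If $j=1$, then $\deg G\le n_1$, with equality only for $(z,h)=(\mathbf 1,L)$. Outside this one case, (3) vanishes by orthogonality, and the induction is complete.

In the remaining case $G$ has degree $n_1$ and leading coefficient $\prod_{j\ge2}\kappa_j\gamma_j$. Hence
$$\Gamma=\Big(\prod_{j=1}^k\kappa_j\gamma_j\Big)\,\mathbb E[q_1^2]>0 .$$
Lemma 2.4 with $\epsilon_k=\Gamma/4$ gives part 1, and with it the "only if" direction.

*The rate.* From $F_{\mathbf 0}(L)=2^{-L}$ we get $\prod_j\kappa_j=2^{-L}/\mathbb E[\prod_jW_j]$. Also $W_j\le(n_j+1)^{n_j}$ on $[0,1]$. Thus $\Gamma\ge e^{-O(k2^k)}\,\mathbb E[q_1^2]$.

On an interval of length $\ell$, the integral of the square of a monic polynomial of degree $n$ is at least
$$\frac{\ell^{2n+1}}{(2n+1)\binom{2n}{n}^2},$$
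the value attained by the rescaled Legendre polynomial. Under the assumption of part 2 we therefore have $\Gamma\ge e^{-O(k2^k)}$. We can then choose $k=(1-o(1))\log_2\log N$ with $\Gamma\ge4/N$ and $L\le\log N$. Lemma 2.4 completes the proof. ∎

### 3.1 Regret and noisy context mappings

**Corollary 3.2.** If $\mu$ has infinite support, then there are no constants $C,\alpha>0$ for which a learner guarantees expected regret at most $CN^CT^{1-\alpha}$ over $T$ episodes on all instances with $S,A,H\le N$.

*Proof.* Take a lock of order $k>C/\alpha$, and let $T=\lfloor\frac16(N/4L)^k\rfloor$. By Lemma 2.4, the expected regret on some instance is at least $\Gamma T/8$. This exceeds $CN^CT^{1-\alpha}$ for large $N$. ∎

The theorem also applies when side information is present but does not fully determine the environment.

**Corollary 3.3.** Fix $\sigma\in(0,1]$. Suppose that the agent observes an adversarially chosen $x_t\in\Delta_{d-1}$, and that the true weights are $(1-\sigma)x_t+\sigma\xi_t$, where the $\xi_t$ are hidden, independent and uniform on $\Delta_{d-1}$. Measure optimality against the best history-dependent policy given $x_t$. Then no learner bounds the number of non-$\epsilon$-optimal episodes by a polynomial in $S,A,H,1/\epsilon$ with probability $2/3$, even for $d=2$.

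*Proof.* Keep $x_t$ constant. The weights then have a fixed prior with infinite support, which has locks of every order. Apply Lemma 2.4. ∎

For $\sigma=0$ such a polynomial bound does hold (Modi et al., 2018).

## 4. A Quasi-Polynomial Lower Bound in Constant Dimension

The length of the lock above doubles with each stage, so its gap is doubly exponentially small in its order. With more base MDPs, but still constantly many, the gap can be nearly singly exponential.

**Theorem 4.1 (Lower bound in constant dimension).** For every $\eta\in(0,1)$ there are $d=O(\eta^{-6})$ and $\epsilon_0>0$ with the following property. For every $\epsilon<\epsilon_0$, some prior $\mu$ on $\Delta_{d-1}$ satisfies
$$T_\mu(N,\epsilon)\ge N^{(\log(1/\epsilon))^{1-\eta}}\qquad\text{for all }N\ge16\log^2(1/\epsilon).$$
In particular, $\sup_\mu T_\mu(N,1/N)\ge\exp\big((\log N)^{2-\eta}\big)$ for all large $N$.

We start from a lock of high dimension and factor each of its steps into a short corridor of low-dimensional gates. Factoring alone is not enough, because a dropout in the middle of a corridor exposes a partial product. We cancel these leaks using two more hidden variables, an *address* and a *clock*.

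The following three lemmas are proved in Appendix A.

**Lemma 4.2 (Embedding).** Let $\mathcal F$ be a linear space of real functions on a finite set $X$, of dimension at most $D$. There is a map $c:X\to\Delta_{2D-1}$ such that every $f\in\mathcal F$ with $\|f\|_\infty\le1/D$ satisfies $1+f(x)=c(x)^\top v$ on $X$ for some $v\in[0,2]^{2D}$.

**Lemma 4.3 (Factoring).** Let $0<\lambda\le1$, and let $f:\{0,\dots,Q-1\}\to\mathbb R$ satisfy $|f-1|\le(\lambda/9Q)^Q$. On this domain, $f$ is a product of $Q$ real polynomials of degree at most two, each within $\lambda$ of $1$.

**Lemma 4.4 (Clock).** Let $0<\lambda\le1$ and $q\ge2$, and let $u$ be uniform on $U=\{0,\dots,2q-1\}$. There are real quadratics $\psi_1,\dots,\psi_q$, each within $\lambda$ of $1$ on $U$, whose partial products $K_l=\psi_1\cdots\psi_l$ satisfy $K_0=K_q=1$ on $U$. Moreover, there are functions $\kappa_1,\dots,\kappa_{q-1}$ on $U$ with
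$$\mathbb E[\kappa_lK_{l'}]=\mathbb I[l=l']\quad(0\le l'<q),\qquad \|\kappa_l\|_\infty\le e^{C_\lambda q^3},$$
where $C_\lambda$ depends only on $\lambda$.

*Proof of Theorem 4.1.* Fix $m=\lceil16/\eta\rceil$ and let $b\ge m$ be an integer. Implicit constants below depend only on $m$. Set
$$k=b^m-1,\qquad n=km,\qquad Q=(m+1)b^4,\qquad q=m(m+1)Q,\qquad D=\binom{3m+8}{6}+1 .$$
We use two scales:
$$\lambda_0=\frac1{3D},\quad \gamma_0=\Big(\frac{\lambda_0}{9Q}\Big)^Q,\qquad\qquad \lambda_1=e^{-Cq^3},\quad\gamma_1=\frac1{2n}\Big(\frac{\lambda_1}{9Q}\Big)^Q .$$
The constant $C=C(m)$ is chosen in Step 4, and is large enough that $\lambda_1\le\min(\lambda_0,1/2q)$.

The hidden variable has four parts:

- a *label* $y\in\{0,\dots,n\}$, with base-$b$ digits $y_1,\dots,y_{m+1}$;
- a *type* $t\in\{0,\dots,k\}$, with digits $t_1,\dots,t_m$;
- an *address* $\theta\in\{0,\dots,k\}$, with digits $\theta_1,\dots,\theta_m$;
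- a *clock* $u\in U=\{0,\dots,2q-1\}$.

The first digit is the least significant. Let $X$ be the set of all tuples $(y,t,\theta,u)$. The pair $(y,t)$ will be uniform.

**Step 1: multipliers that conserve mass.** Stage $j$ owns the indices $i=(j-1)m+a$ for $a\in[m]$. For such an index put $\tau_i=\exp(\gamma_1t_ab^{a-1-m})$ and
$$\rho_i(y,t)=\begin{cases}\tau_i,&y<i,\\ 1-i(\tau_i-1),&y=i,\\ 1,&y>i.\end{cases}$$
Then $|\rho_i-1|\le2n\gamma_1$. For every $I\subseteq[n]$,
$$\mathbb E\prod_{i\in I}\rho_i=1.\tag{4}$$
To see this, fix $t$, give each label mass one, and process the indices in increasing order. Suppose that before index $i$ the labels below $i$ have total mass $i$ and all other labels have mass one. If $i\in I$, the labels up to $i$ then get total mass $i\tau_i+1-i(\tau_i-1)=i+1$. The same total results if $i\notin I$. This proves (4) by induction.

Let $Z_j(y,t)$ be the product of the $m$ multipliers owned by stage $j$. At label zero it does not depend on the stage:
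$$Z_j(0,t)=x_t:=\exp(\gamma_1t/b^m).$$
Let $\alpha_t=\prod_{t'\ne t}(x_t-x_{t'})^{-1}$ and $\bar\alpha=\max_t|\alpha_t|\le(b^m/\gamma_1)^k$. These are the weights of the divided difference of order $k$, so $\sum_t\alpha_tx_t^r$ is $0$ for $0\le r<k$ and is $1$ for $r=k$. Define
$$\omega(y,t)=\lambda_0\,\mathbb I[y=0]\,\alpha_t/\bar\alpha .$$
Then for every route $z$,
$$\mathbb E\Big[\omega\prod_jZ_j^{z_j}\Big]=\frac{\lambda_0\,\mathbb I[z=\mathbf 1]}{(n+1)(k+1)\bar\alpha}.\tag{5}$$

**Step 2: factoring the multipliers.** Fix $i=(j-1)m+a$, with digits $i_1,\dots,i_{m+1}$. For $e\in[m+1]$ let
$$M_e=\sum_{e'>e}(y_{e'}-i_{e'})^2,\qquad w_e=b^2M_e+b\,y_e+t_a .$$
The integer $w_e$ lies in $\{0,\dots,Q-1\}$, has degree at most two in the digits, and determines $(M_e,y_e,t_a)$. Define a function $f_e$ of $w_e$ as follows:

- it equals $\tau_i$ if $M_e=0$ and $y_e<i_e$;
- it equals $1-i(\tau_i-1)$ if $e=1$, $M_1=0$ and $y_1=i_1$;
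- it equals $1$ otherwise.

Comparing $y$ with $i$ at their most significant differing digit shows that $\rho_i=\prod_ef_e(w_e)$. Apply Lemma 4.3 with $\lambda=\lambda_1$ to every $f_e$. This gives
$$Z_j=\varphi_{j,1}\cdots\varphi_{j,q},$$
where each $\varphi_{j,l}$ has degree at most four in the digits of $y$ and $t$, and is within $\lambda_1$ of $1$. Write $\Phi_{j,l}=\varphi_{j,1}\cdots\varphi_{j,l}$.

**Step 3: the corridors.** Let $g_j(\theta)=1+\gamma_0\mathbb I[\theta=j]$. Both $g_j$ and $1/g_j$ are functions of the integer $\sum_e(\theta_e-j_e)^2<Q$, and both are within $\gamma_0$ of $1$. By Lemma 4.3, each is a product of $Q$ factors that have degree at most four in the digits of $\theta$ and are within $\lambda_0$ of $1$. Take $\psi_l,K_l,\kappa_l$ from Lemma 4.4 with $\lambda=\lambda_0$.

Before normalization, the marked sequence of stage $j$ has three parts:

1. the $Q$ factors of $g_j$;
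2. the $q$ factors $\psi_l(u)\,\varphi_{j,l}(y,t)$, for $l=1,\dots,q$;
3. the $Q$ factors of $1/g_j$.

Since $K_q=1$, the product of the whole sequence is $Z_j$. The plain sequence consists of $2Q+q$ ones. We append the factor $1+\omega$ to both sequences of stage $k$. Thus $L=k(2Q+q)+1$.

**Step 4: the prior.** After $l<q$ factors of the second part, the partial product within stage $j$ is $\Phi_{j,l}\Psi_{j,l}$, where
$$\Psi_{j,l}(\theta,u)=g_j(\theta)K_l(u).$$
We choose the law of $(\theta,u)$ given $(y,t)$ so that averaging $\Psi_{j,l}$ cancels $\Phi_{j,l}$.

Let $\mathbb E_0$ denote expectation over uniform $(\theta,u)$. For $j\in[k]$ and $l\in[q-1]$ put
$$\chi_{j,l}(\theta,u)=\frac{k+1}{\gamma_0}\big(\mathbb I[\theta=j]-\mathbb I[\theta=0]\big)\kappa_l(u).$$
By Lemma 4.4,
$$\mathbb E_0[\chi_{j,l}f(\theta)]=0\ \text{ for every }f,\qquad \mathbb E_0[\chi_{j,l}\Psi_{j',l'}]=\mathbb I[j=j',\,l=l'].\tag{6}$$
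Let $(y,t)$ be uniform. Given $(y,t)$, let $(\theta,u)$ have the following density with respect to the uniform law:
$$1+\sum_{j=1}^k\sum_{l=1}^{q-1}\mathbb E_0[\Psi_{j,l}]\Big(\frac1{\Phi_{j,l}(y,t)}-1\Big)\chi_{j,l}(\theta,u).$$
It integrates to one by (6). The double sum has absolute value at most
$$kq\cdot2^{q+1}\cdot2q\lambda_1\cdot\frac{k+1}{\gamma_0}\,e^{C_{\lambda_0}q^3}=\lambda_1e^{O(q^3)},$$
where the implicit constant does not depend on $C$. We choose $C$ so that this is less than one, which makes the density positive. By (6),
$$\theta\text{ is uniform given }(y,t),\qquad \mathbb E[\Phi_{j,l}\Psi_{j,l}\mid y,t]=\mathbb E_0[\Psi_{j,l}].\tag{7}$$

**Step 5: the lock property.** Stop a route after $h$ factors of stage $j$, where $0\le h\le 2Q+q$. The earlier stages contribute $Z=\prod_{j'<j}Z_{j'}^{z_{j'}}$. This is a function of $(y,t)$, and $\mathbb E Z=\mathbb E[ZZ_j]=1$ by (4).

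If stage $j$ is plain, the expected product is therefore $1$. If it is marked, the product has one of the forms
$$Z\,f(\theta),\qquad Z\,\Phi_{j,l}\Psi_{j,l}\ \ (1\le l<q),\qquad Z\,Z_j\,f(\theta).$$
By (7), its expectation is $\mathbb E_0f$, $\mathbb E_0\Psi_{j,l}$ or $\mathbb E_0f$, respectively. In each case it is a positive number $\nu_{j,h}$ that does not depend on the earlier choices, and $\nu_{j,0}=\nu_{j,2Q+q}=1$.

Multiply the $h$-th marked factor of stage $j$ by $\nu_{j,h-1}/\nu_{j,h}$. The product of the full sequence is unchanged. Now every proper prefix of every route has expectation exactly $1$. The complete route has expectation $1$ plus the right side of (5).

It remains to turn the factors into gates. Before this rescaling, each factor is $1+f$ with $\|f\|_\infty\le3\lambda_0=1/D$. Here $f$ lies in the span of $\omega$ and the polynomials of degree at most six in $3m+2$ variables, namely the digits and $u$. This space has dimension at most $D$. Lemma 4.2 gives a map $c:X\to\Delta_{d-1}$, with $d=2D$, under which each factor is $c^\top v$ for some $v\in[0,2]^d$.

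Each rescaling constant is the reciprocal of a weighted mean of its factor, so it is at most $2$. After dividing every factor by $4$ we therefore have gates. Let $\mu$ be the law of $c$. We have built a lock for $\mu$ of order $k$, with gap
$$\Gamma=\frac{4^{-L}\lambda_0}{(n+1)(k+1)\bar\alpha}.$$

**Step 6: choosing $b$.** We have $\log(1/\gamma_1)=O(q^4)=O(b^{16})$. Hence both $L$ and $\log(4/\Gamma)$ are at most $C'b^{m+16}$ for some $C'=C'(m)$. Take the largest $b$ with $C'b^{m+16}\le\log(1/\epsilon)$. For small $\epsilon$ it satisfies $b\ge m$, and
$$\epsilon\le\Gamma/4,\qquad L\le\log(1/\epsilon),\qquad k=\Omega\big((\log(1/\epsilon))^{m/(m+16)}\big).$$
If $N\ge16\log^2(1/\epsilon)$, then $N/4L\ge\sqrt N$, and Lemma 2.4 gives $T_\mu(N,\epsilon)>N^{k/2}/6$. Since $m/(m+16)>1-\eta$, the theorem follows for all sufficiently small $\epsilon$. ∎

## 5. Learning from a Noisy Measurement

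We now give the agent a measurement $x=c+\sigma\xi$ at the start of each episode. Here $\xi\sim\mathcal N(0,I_d)$ is independent of everything else, and $\sigma>0$ is known. Policies, including the benchmark, may depend on $x$ and on the history. When $\sigma$ is large, one measurement says almost nothing about its own episode. Across episodes, however, the measurements reveal the correlations that a lock hides.

**Splitting the measurement.** A policy that uses $x$ makes the trajectory depend on the measurement noise, which would bias our estimates. We avoid this by the Gaussian splitting device known as data fission (Leiner et al., 2021). Put $\tau^2=\epsilon/\sqrt d$, draw an independent $\zeta\sim\mathcal N(0,I_d)$, and set
$$x'=x+\tau\sigma\zeta,\qquad x''=x-\sigma\zeta/\tau .$$
Given $c$, these are independent Gaussians with mean $c$. Their covariances are $\sigma^2(1+\tau^2)I$ and $\tilde\sigma^2I$, where $\tilde\sigma^2=\sigma^2(1+\tau^{-2})$. Let $\Pi'$ be the class of policies that see only $x'$ and the history.

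**Model estimation.** Let $n(s,a)$ and $n(s,a,s')$ be the visit counts of one episode. Under a policy in $\Pi'$, the vector $x''$ is independent of the trajectory given $c$. Therefore
$$G(s,a):=\mathbb E[n(s,a)\,cc^\top]=\mathbb E\big[n(s,a)\,(x''x''^\top-\tilde\sigma^2I)\big],$$
$$g(s,a,s'):=G(s,a)P(s,a,s')=\mathbb E\big[n(s,a,s')\,x''\big].$$
The expectations on the right can be estimated by empirical means $\hat G$ and $\hat g$.

> **Algorithm 1: Split-Elim**, with parameters $n_0$ and $\beta$
>
> 1. Let $\mathcal P$ be the set of all $d$-tuples of transition kernels.
> 2. While some $\pi\in\Pi'$ has values differing by more than $\epsilon/4$ under two members of $\mathcal P$:
>    - run $\pi$ for $n_0$ episodes and compute $\hat G,\hat g$ from them;
>    - keep only those $P'\in\mathcal P$ with $\|\hat G(s,a)P'(s,a,s')-\hat g(s,a,s')\|_\infty\le(d+1)\beta$ for all $s,a,s'$.
> 3. Choose any member of $\mathcal P$ and return its best policy in $\Pi'$.

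**Theorem 5.1 (PAC bound for Split-Elim).** For every prior $\mu$, every $\sigma>0$ and all $\epsilon,\delta\in(0,1)$, Split-Elim with suitable $n_0,\beta$ returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after
$$\tilde O\Big(\frac{(1+\sigma^4)\,d^8S^9A^5H^4}{\epsilon^6}\Big)$$
episodes. The notation hides factors polylogarithmic in $dSAH/(\epsilon\delta)$.

We have not optimized the exponents, and we make no claim about running time.

*Proof sketch.* A disagreement in value forces some error vector to be large in the quadratic form of the new matrix $G(s,a)$. The same vector is small in all earlier ones. So every round doubles a determinant, which can happen only $\tilde O(dSA)$ times. The full proof is in Appendix B. ∎

Corollary 3.3 and Theorem 5.1 separate two kinds of noise. Noise that enters between the observed side information and the environment can prevent polynomial learning. Gaussian noise in measuring the environment's weights cannot.

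## 6. Related work

**Observed contexts.** The linear model is due to Modi et al. (2018), who analyzed it with KWIK linear regression. Later guarantees for linear and generalized linear CMDPs include those of Dann et al. (2019), Modi and Tewari (2020) and Deng et al. (2024). In all of these the observed context determines the MDP exactly.

**Finitely many latent contexts.** Brunskill and Li (2013) and Hallak et al. (2015) identify the hidden MDP within a long episode. Kwon et al. (2021) proved a lower bound exponential in the number $M$ of contexts, and Kwon et al. (2024a) proved a polynomial upper bound for fixed $M$. Lower bounds based on matching moments appear in Kwon et al. (2023) for mixtures of rewards and in Chen et al. (2024) for separated MDPs. To our knowledge, the dimension of the family of MDPs grows with the exponent in all of these lower bounds. None of them excludes a bound of the form $N^{f(d)}$, which Theorem 3.1 does.

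The conservation identity (4) is a softened form of the mechanism in Kwon et al. (2021), where a fresh context compensates for each action. The new parts of Section 4 are the factoring into constant dimension and the cancellation of the resulting leaks. The doubling degrees in Section 3 resemble the lacunary frequencies of a Riesz product.

**Hidden parameters and meta-learning.** Low-dimensional continuous task variables underlie hidden-parameter MDPs (Doshi-Velez and Konidaris, 2016) and much of Bayesian meta-RL. Rimon et al. (2022) bound the number of training tasks in terms of the dimension when each training task is fully revealed. Our results show that, with one trajectory per task, low dimension alone gives no polynomial guarantee.

**Partial information about the context.** Revealing the latent variable after the episode makes learning polynomial (Kwon et al., 2021; Lee et al., 2023). The closest predecessor of Theorem 5.1 is Kwon et al. (2024b), who treat finitely many contexts with a hint that distinguishes any two beliefs at a rate linear in their total variation distance. A Gaussian measurement of a continuous context does not have this property. Our algorithm instead combines data fission with the classical correction for measurement error (Fuller, 1987) and the determinant argument from linear bandits (Dani et al., 2008).

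## 7. Conclusion

For hidden convex combinations of unknown MDPs, polynomial learning is possible exactly when the population has finitely many types. One hidden real number already rules it out, and constantly many can force $\exp((\log N)^{2-\eta})$ episodes. A noisy baseline measurement restores polynomial learning even when it says little about any one individual.

We have not determined the exact rate in the fully latent case, and we prove no matching upper bound. Our exponents grow only as $\epsilon\to0$, and the prior in Theorem 4.1 depends on $\epsilon$. In particular, we do not know whether $N^{\Theta(\log\log N)}$ is the true rate for two base MDPs under the uniform prior.

## Appendix A. Proofs from Section 4

### A.1 Proof of Lemma 4.2

We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Fix a basis of $\mathcal F$, and choose $\dim\mathcal F$ points $x_i\in X$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule there are functions $a_i:X\to[-1,1]$ such that
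$$f(x)=\sum_ia_i(x)f(x_i)\qquad\text{for all }f\in\mathcal F.$$
Pad to $D$ terms using $a_i=0$ and arbitrary points $x_i$. Define
$$c_{i,\pm}(x)=\frac{1\pm a_i(x)}{2D},\qquad v_{i,\pm}=1\pm Df(x_i).$$
Then $c(x)\in\Delta_{2D-1}$ and $v\in[0,2]^{2D}$, and $c(x)^\top v=1+\sum_ia_i(x)f(x_i)=1+f(x)$. ∎

### A.2 Proof of Lemma 4.3

Let $p$ be the polynomial of degree less than $Q$ that interpolates $f$. For complex $w$ with $|w|\le8Q/\lambda$, each Lagrange basis polynomial has modulus at most $(9Q/\lambda)^{Q-1}$. On this disc, therefore,
$$|p(w)-1|\le Q\,(\lambda/9Q)^Q\,(9Q/\lambda)^{Q-1}=\lambda/9<1 .$$
So $p(w)=p(0)\prod_\xi(1-w/\xi)$, where every root $\xi$ has modulus greater than $8Q/\lambda$.

Combine the conjugate pairs of nonreal roots. This leaves at most $Q-1$ real factors of degree at most two. On $\{0,\dots,Q-1\}$ each is within $(1+\lambda/8)^2-1\le\lambda$ of $1$. So is the constant $p(0)=f(0)$. Pad with ones to obtain exactly $Q$ factors. ∎

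### A.3 Proof of Lemma 4.4

Consider
$$p(u)=1+\frac12\Big(\frac{\lambda}{18q}\Big)^{2q}\prod_{v\in U}(u-v),$$
which equals $1$ on $U$. The second term has modulus at most $1/2$ when $|u|\le16q/\lambda$, and greater than $1$ when $|u|\ge28q/\lambda$. So all $2q$ roots have modulus between these two radii.

The number of real roots, counted with multiplicity, is even. Pair them arbitrarily, and pair the other roots by conjugation. Since $p(0)=1$, we get $p=\psi_1\cdots\psi_q$ with real quadratics $\psi_l=(1-u/\xi_l)(1-u/\xi_l')$. Each is within $(1+\lambda/8)^2-1\le\lambda$ of $1$ on $U$. Its leading coefficient has absolute value at least $(\lambda/28q)^2$.

For $0\le l<q$ put $\delta_l(u)=2q(-1)^u\binom{2l}{u}$, so that $\mathbb E[\delta_lf]$ is the forward difference of $f$ of order $2l$ at zero. Since $K_l$ has degree exactly $2l$, the $q\times q$ matrix $J_{l,l'}=\mathbb E[\delta_lK_{l'}]$ is triangular. Its diagonal entries have absolute value at least $(\lambda/28q)^{2q}$, and all its entries have absolute value at most $8^q$. By Cramer's rule, the entries of $J^{-1}$ have absolute value at most
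$$q!\;8^{q^2}(28q/\lambda)^{2q^2}.$$
The functions $\kappa_l=\sum_i(J^{-1})_{l,i}\,\delta_i$ therefore have both required properties. ∎

## Appendix B. Proof of Theorem 5.1

Set
$$\kappa=\frac{\epsilon^2}{16HS^3A},\qquad\lambda=\frac{\kappa}{2d}.$$
Choose an integer $K=O(dSA\log(dSAH/\epsilon))$ with $2^K>(1+KH/\lambda)^{dSA}$, and set $\beta=\kappa/(10Kd^2)$.

*Concentration.* Every entry of $\hat G$ and $\hat g$ is an average of independent variables with sub-exponential norm $O(H(1+\tilde\sigma^2))$. Take
$$n_0=O\big(H^2(1+\tilde\sigma^2)^2\beta^{-2}\log(KdSA/\delta)\big).$$
By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all entries in the first $K$ rounds are within $\beta$ of their means. Assume this event. The true model $P$ then passes the tests in these rounds, because its entries lie in $[0,1]$.

*Each round makes progress.* Consider a round $t\le K$ with policy $\pi$, and write $G_i$ for the true matrices of round $i$. Some surviving $P'$ gives $\pi$ a value that differs from its true value by more than $\epsilon/8$. Let $E=P'-P$.

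Couple the two models using the same $c$ and $x'$, until their transitions first differ. Values lie in $[0,1]$, so this coupling and the Cauchy–Schwarz inequality give
$$\frac\epsilon8<\frac12\,\mathbb E\sum_{h,s'}\big|c^\top E(s_h,a_h,s')\big|\le\frac12\Big(HS\sum_{s,a,s'}E(s,a,s')^\top G_t(s,a)\,E(s,a,s')\Big)^{1/2},$$
where the expectation is under $P$. Hence some triple $(s,a,s')$ has $e^\top G_t(s,a)e>\kappa$, with $e=E(s,a,s')\in[-1,1]^d$.

Both $P$ and $P'$ passed the test of each round $i<t$. Therefore
$$\|G_i(s,a)e\|_\infty\le2(d+1)\beta+d\beta\le5d\beta,$$
and so $e^\top G_i(s,a)e\le5d^2\beta$. With $\Lambda_t(s,a)=\lambda I+\sum_{i<t}G_i(s,a)$ we obtain
$$e^\top\Lambda_t(s,a)e\le\lambda d+5Kd^2\beta=\kappa<e^\top G_t(s,a)e .$$
For this pair $(s,a)$, the positive semidefinite matrix $\Lambda_t^{-1/2}G_t\Lambda_t^{-1/2}$ has an eigenvalue above one. So $\det\Lambda_{t+1}(s,a)\ge2\det\Lambda_t(s,a)$. The determinants of the other pairs do not decrease.

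*Termination.* Every $G_i(s,a)$ has operator norm at most $H$. Completing $K$ rounds would thus imply $2^K\le(1+KH/\lambda)^{dSA}$, contrary to the choice of $K$. The algorithm therefore uses at most $Kn_0$ episodes. Substituting $K$, $\beta$ and $\tilde\sigma^2=\sigma^2(1+\sqrt d/\epsilon)$ gives the stated bound.

*Optimality.* At termination, the selected model and the true model agree within $\epsilon/4$ on every policy in $\Pi'$. The output is therefore within $\epsilon/2$ of the best policy in $\Pi'$.

Given $c$, the KL divergence of the law of $x'$ from that of $x$ is
$$\tfrac d2\big(\tau^2-\log(1+\tau^2)\big)\le d\tau^4/4=\epsilon^2/4 .$$
By Pinsker's inequality, their total variation distance is less than $\epsilon/2$. Giving any policy $x'$ in place of $x$ thus produces a member of $\Pi'$ and loses less than $\epsilon/2$ in value. Hence the output is $\epsilon$-optimal. ∎
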